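# Complete Causal Explanation with Arbitrary Expert Knowledge in Stack-Free Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how expert knowledge restricts a Markov equivalence class of maximal ancestral graphs (MAGs). Venkateswaran and Perković proved their orientation rules complete when no $\circ\!\!\to$ edge of the essential ancestral graph is left unresolved. Wang and Zhou then showed that the unrestricted problem is NP-hard. We give one new polynomial-time rule, based on 2-satisfiability. It is complete for arbitrary edge-mark knowledge, and arbitrary statements of non-ancestry, unless the unresolved edges form a four-node pattern that we call a *stack*. In particular, it is complete whenever the skeleton has no clique of four nodes or has maximum degree at most five. For all other inputs, we give an algorithm that is exponential only in the number of edges needed to meet every stack. The clique bound is sharp: consistency is NP-complete for skeletons with clique number four and maximum degree nine.

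## 1 Introduction

We consider which causal relationships follow from conditional independence information together with expert knowledge, when some variables are unobserved. The independence information determines a Markov equivalence class of MAGs (Richardson and Spirtes, 2002). This class is summarized by an essential ancestral graph, or partial ancestral graph, in which circles stand for undetermined edge marks (Zhang, 2008). An expert resolves some circles, and the task is to find every other mark that is then determined. We assume that there is no selection bias.

Such a mark can depend on a case distinction elsewhere in the graph. Take the directed acyclic graph (DAG) $\mathcal D$ with edges
$$U\to A_i,\qquad A_i\to X_i,\qquad W\to X_i\qquad(i=1,2)$$
and two further nodes $P$ and $Q$. The parents of $P$ are the six nodes above, and the parents of $Q$ are the same nodes without $U$. Suppose we know only the equivalence class of $\mathcal D$, and an expert asserts $U\leftrightarrow P$, $A_i\to X_i$ and $W\to X_i$. Then one of $X_1\to Q$ and $X_2\to Q$ must hold, although neither is determined. Either way $W\to Q$ follows (Example 1).

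Without latent variables, the rules of Meek (1995) find all consequences of orientation knowledge. With latent variables, complete rules are known for certain tiered knowledge (Andrews et al., 2020) and for local knowledge (Wang et al., 2022). Further rules are due to Wang et al. (2024, 2025).

The closest work is that of Venkateswaran and Perković (2024), who allow any edge marks to be specified. Call an edge *open* if it has the form $\circ\!\!\to$ in the essential ancestral graph and keeps that form after the knowledge is added. Their two completeness results, Theorems 29 and 30, concern graphs with no open edge. Their Theorem 32 allows open edges when no $\circ\!\!\to$ edge has become bidirected, but does not decide whether an open edge can be bidirected.

Wang and Zhou (2026) proved that complete orientation is NP-hard, even for a single known arrowhead. They also gave polynomial-time complete methods for knowledge that consists of tails, and for knowledge at a fixed number of nodes when the clique number is bounded. Their general search is exponential in the number of circles at the nodes carrying knowledge.

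We place no restriction on the amount or location of the knowledge, and we allow any number of open edges. Our main result, Theorem 8, gives polynomial-time completeness whenever the open edges form no stack. This strictly enlarges both settings in which Venkateswaran and Perković prove completeness. It is incomparable with the positive results of Wang and Zhou, which restrict the knowledge.

Section 2 contains preliminaries. Section 3 characterizes a Markov equivalence class by clauses with two literals. Section 4 defines the knowledge we allow, and Section 5 introduces the new rule. Section 6 contains the completeness theorem, the algorithm for general inputs, and the matching hardness result. Section 7 concludes. Proofs not given in the main text are in the Supplement.

## 2 Preliminaries

**Nodes and edges.** Graphs are finite and have at most one edge between two nodes. A *mixed graph* has edges $\to$ and $\leftrightarrow$. A *partial mixed graph* may also have edges $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. An edge is *into* $A$ if it has an arrowhead at $A$. An *arc* $AB$ is an ordered pair of adjacent nodes, and a graph *contains* $AB$ if it has the edge $A\to B$.

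**Paths.** A non-endpoint node is a *collider* on a path if both of its edges on the path are into it. On a *collider path*, every non-endpoint node is a collider. A collider path is *minimal* if its endpoints are nonadjacent and no proper subsequence with the same endpoints is a collider path. A path $\langle A,B,C\rangle$ is *unshielded* if $A$ and $C$ are nonadjacent. A path $\langle V_0,\dots,V_k\rangle$ is *possibly directed* if, for each $i$, the edge between $V_i$ and $V_{i+1}$ is not into $V_i$.

**Discriminating and inducing paths.** A path $\langle A,Q_1,\dots,Q_k,B\rangle$, $k\ge2$, is *discriminating* for $Q_k$ if $A$ and $B$ are nonadjacent and $Q_1,\dots,Q_{k-1}$ are colliders on it and parents of $B$. An *inducing path* is a collider path with nonadjacent endpoints on which every node is an ancestor of an endpoint.

**MAGs and essential ancestral graphs.** A mixed graph is *ancestral* if no edge between $A$ and $B$ is into $A$ when there is a directed path from $A$ to $B$. It is a *MAG* if it also has no inducing path. MAGs with the same m-separations are *Markov equivalent*. The *essential ancestral graph* $\mathcal G$ of an equivalence class $[\mathcal G]$ shows the marks shared by all members and has circles elsewhere. Throughout, $\mathcal G$ is such a graph on $n$ nodes.

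## 3 Characterizing the Equivalence Class by Pairs of Edges

For distinct nonadjacent nodes $B,D$, let $\mathbf S(B,D)$ be the set of their common neighbors $Q$ for which $\langle B,Q,D\rangle$ is not a collider in $\mathcal G$.

**Definition 1 (Linked arcs).** Let $B,D$ be distinct and nonadjacent. A path $\langle A=Q_0,\dots,Q_r=C\rangle$, $r\ge0$, *links* the arcs $AD$ and $CB$ if all its nodes lie in $\mathbf S(B,D)$ and its non-endpoint nodes are colliders on it in $\mathcal G$.

Being linked is a symmetric relation. It depends only on $\mathcal G$ and can be tested by a graph search.

**Theorem 2.** *Let $\mathcal M$ be an ancestral mixed graph with the skeleton and all non-circle marks of $\mathcal G$. Then $\mathcal M\in[\mathcal G]$ if and only if $\mathcal M$ contains at least one arc of every linked pair.*

Links with $r=0$ forbid new unshielded colliders. Links with $r=1$ underlie rule R11 of Venkateswaran and Perković (2024), and longer links are related to their rule R4. Their Lemmas 27 and 28 characterize equivalence through the discriminating paths of the candidate graph. Theorem 2 uses a list of clauses that is fixed in advance.

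## 4 Expert Knowledge and Refinements

A *refinement* of a partial mixed graph is a partial mixed graph obtained from it by replacing some circles. Knowledge about edge marks, unless it directly contradicts itself or $\mathcal G$, defines a refinement $\mathcal H$ of $\mathcal G$. Any sound rules may be applied to $\mathcal H$ before our results are used.

We also allow a set $\mathcal N$ of ordered pairs of distinct nodes, adjacent or not. A pair $(U,V)\in\mathcal N$ states that $U$ is not an ancestor of $V$. We suppress $\mathcal N$ in the notation.

**Definition 3 (Restricted essential ancestral graph).** Let $\mathbf M(\mathcal H)$ be the set of MAGs in $[\mathcal G]$ that have all non-circle marks of $\mathcal H$ and satisfy $\mathcal N$. We call $\mathcal H$ *consistent* if this set is nonempty. Its *restricted essential ancestral graph* then shows the marks shared by all members of $\mathbf M(\mathcal H)$ and has circles elsewhere.

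For $\mathcal N=\emptyset$, this is the object studied by Venkateswaran and Perković (2024).

## 5 An Additional Orientation Rule

A pair $(U,V)$ is *forbidden* if it lies in $\mathcal N$, or if $\mathcal H$ has an edge between $U$ and $V$ that is into $U$. Let $\mathbf D$ be the set of arcs contained in $\mathcal H$. For a set of arcs $\mathbf R$, let $\mathbf R^+$ be its closure under the following step: if $UV$ is present and $\langle U,V,W\rangle$ is unshielded and not a collider in $\mathcal G$, add $VW$.

**Definition 4 (Conflict).** A *conflict* in a set of arcs $\mathbf R$ is a path $\langle V_0,\dots,V_k\rangle$, $k\ge1$, with all arcs $V_iV_{i+1}$ in $\mathbf R$, such that $(V_0,V_k)$ is forbidden or $V_kV_0\in\mathbf R$. Two arcs $a,b$, possibly equal, are *incompatible* if $(\mathbf D\cup\{a,b\})^+$ has a conflict.

**Definition 5 (Pair formula).** The formula $\Phi(\mathcal H)$ has a variable $x_a$ for every arc $a$, and the clauses

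1. $x_a$, for $a\in\mathbf D$;
2. $x_a\vee x_b$, for linked $a,b$;
3. $\neg x_a\vee\neg x_b$, for incompatible $a,b$.

The formula can be built in polynomial time. Each clause has at most two literals, so it can be solved in time linear in its size (Aspvall et al., 1979).

**Theorem 6.** *If $\mathcal H$ is consistent, then $\Phi(\mathcal H)$ is satisfiable. Hence the following rule leaves $\mathbf M(\mathcal H)$ unchanged.*

> **R-SAT.** Suppose the edge between $A$ and $B$ has a circle at $A$ in $\mathcal H$. Form $\mathcal H_1$ by orienting it as $A\to B$, and $\mathcal H_2$ by placing an arrowhead at $A$. If one of $\Phi(\mathcal H_1)$ and $\Phi(\mathcal H_2)$ is unsatisfiable, replace $\mathcal H$ by the other refinement.

**Proof.** Let $\mathbf R$ be the set of arcs contained in some $\mathcal M\in\mathbf M(\mathcal H)$. It includes $\mathbf D$, has no conflict, and meets every linked pair by Theorem 2. The links with $r=0$ give $\mathbf R^+=\mathbf R$, so no two arcs of $\mathbf R$ are incompatible. Making exactly these arcs true satisfies $\Phi(\mathcal H)$. The second claim follows because $\mathbf M(\mathcal H)=\mathbf M(\mathcal H_1)\cup\mathbf M(\mathcal H_2)$. ∎

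Testing marks by search or by satisfiability is an established idea (Borboudakis and Tsamardinos, 2012; Hyttinen et al., 2013). What we add is a proof that clauses with two literals suffice for a large class of graphs.

**Example 1.** Let $\mathcal G$ be the essential ancestral graph of the DAG in Section 1, and let $\mathcal H$ add the knowledge given there. The edge $W\circ\!\!\to Q$ is open. Try $W\leftrightarrow Q$. Each arc $X_iQ$ is then incompatible with itself, so the linked arc $X_iP$ must be true. That arc is incompatible with $UA_i$. But $UA_1$ and $UA_2$ are linked, so the formula is unsatisfiable and R-SAT orients $W\to Q$.

Supplement C shows that $\mathcal H$ is consistent, and that the rules collected by Venkateswaran and Perković (2024), up to their R15, miss this orientation. The skeleton has no clique of four nodes.

## 6 Incorporating Arbitrary Knowledge

> **Algorithm 1 (orientByPairs).** Input: $\mathcal G$, a refinement $\mathcal H$, and $\mathcal N$.
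>
> 1. If $\Phi(\mathcal H)$ is unsatisfiable, return FAIL.
> 2. Visit each edge mark once. If it is still a circle, apply R-SAT to it.
> 3. Return the resulting graph.

### 6.1 Completeness in the Absence of Stacks

Recall that an edge is open in $\mathcal H$ if it has the form $\circ\!\!\to$ in both $\mathcal G$ and $\mathcal H$.

**Definition 7 (Stack).** Four pairwise adjacent nodes $(W,X,Y,Z)$ form a *stack* in $\mathcal H$ if

1. $W\circ\!\!\to Y$, $X\circ\!\!\to Y$, $X\circ\!\!\to Z$ and $Y\circ\!\!\to Z$ are open in $\mathcal H$,
2. $W\circ\!\!\to Z$ is in $\mathcal G$, and
3. $Y$ or $Z$ has at least six neighbors.

Replacing circles of $\mathcal H$ never creates a stack.

**Theorem 8 (Completeness).** *Let $\mathcal H$ be a refinement of $\mathcal G$ with no stack, and let $\mathcal N$ be arbitrary. Algorithm 1 runs in polynomial time. It returns FAIL if and only if $\mathcal H$ is inconsistent. Otherwise it returns the restricted essential ancestral graph.*

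Theorem 8 rests on the following converse to Theorem 6.

**Theorem 9.** *Suppose that $\Phi(\mathcal H)$ is satisfiable and that one of the following holds:*

1. *$\mathcal H$ has no stack, or*
2. *$\mathcal N=\emptyset$ and no $\circ\!\!\to$ edge of $\mathcal G$ is bidirected in $\mathcal H$.*

*Then $\mathcal H$ is consistent, and a member of $\mathbf M(\mathcal H)$ can be found in polynomial time.*

**Proof sketch of Theorem 9.** Take a satisfying assignment with a minimal set of true arcs. If this set has no conflict, its transitive closure defines the required MAG by Theorem 2. Otherwise, consider a shortest conflict. The formula excludes conflicts generated by two arcs, so this one needs at least three. Minimality of the assignment forces each of these after the first to lie on an open edge. Two such arcs produce a stack. The full proof is in Supplement D.1.

**Proof of Theorem 8.** Every graph tested by the algorithm refines $\mathcal H$ and so has no stack. By Theorems 6 and 9, it is consistent exactly when its formula is satisfiable. This settles Step 1. Step 2 preserves $\mathbf M(\mathcal H)$, so every mark it adds is shared by all members. A circle survives only if both refinements tested at it are consistent, that is, only if both marks occur in $\mathbf M(\mathcal H)$. In total, $O(n^2)$ formulas are built and solved. ∎

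**Corollary 10.** *Algorithm 1 is sound and complete for every $\mathcal H$ and every $\mathcal N$ if $\mathcal G$ has*

1. *no clique of four nodes, or*
2. *maximum degree at most five, or*
3. *no triangle formed by three $\circ\!\!\to$ edges.*

**Proof.** Each condition excludes stacks. ∎

The second case of Theorem 9 shows that the formula also answers every question settled by Theorem 32 of Venkateswaran and Perković (2024). Indeed, directing an open edge, or orienting an edge that is $\circ\!\!-\!\!\circ$ in $\mathcal G$, preserves the hypothesis of that case.

**Corollary 11.** *If $\mathcal H$ has no stack, then $\mathbf M(\mathcal H)$ can be listed with polynomial delay. For distinct nodes $U,V$, one can decide in polynomial time whether $U$ is an ancestor of $V$ in every member.*

**Proof.** To list the members, branch on one circle at a time and enter only consistent branches. For the ancestral query, add $(U,V)$ to $\mathcal N$ and test consistency. ∎

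### 6.2 Completeness for General Inputs

Let $\tau$ be the least size of a set of open edges that includes one of the four edges in Definition 7(1) for every stack of $\mathcal H$.

**Theorem 12.** *For arbitrary $\mathcal G$, $\mathcal H$ and $\mathcal N$, one can decide consistency and compute the restricted essential ancestral graph in time $4^\tau n^{O(1)}$.*

**Proof.** List the stacks. Find a smallest set meeting them all by branching on the four edges of a stack not yet met, with an increasing bound on the depth. This takes time $4^\tau n^{O(1)}$. Orient each chosen edge as $\to$ or $\leftrightarrow$ in all $2^\tau$ ways. The resulting refinements have no stack, and their sets of MAGs partition $\mathbf M(\mathcal H)$. Run Algorithm 1 on each. If all runs fail, $\mathcal H$ is inconsistent. Otherwise, keep the non-circle marks common to all successful runs. ∎

### 6.3 Sharpness of the Conditions

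The reduction of Wang and Zhou (2026) uses knowledge at few nodes and, as they show, needs unbounded cliques unless P = NP. With knowledge at many nodes, hardness begins immediately beyond Corollary 10(1).

**Theorem 13.** *Let $\mathcal N=\emptyset$.*

1. *Deciding consistency is NP-complete, even if $\mathcal G$ has no clique of five nodes and has maximum degree at most nine.*
2. *Unless P = NP, no polynomial-time algorithm computes the restricted essential ancestral graph for all consistent refinements of such graphs.*
3. *Under the Exponential Time Hypothesis, consistency cannot be decided in time $2^{o(\tau)}n^{O(1)}$.*

The proof, in Supplement D.2, encodes a clause with three literals by a stack.

## 7 Discussion

We showed that, without stacks, all interactions between pieces of expert knowledge are captured by clauses on pairs of edges. This gives a complete polynomial-time rule for arbitrary knowledge. In terms of clique number the boundary is exact: consistency is decidable in polynomial time up to three, and NP-complete from four on. The exponential dependence on $\tau$ is also necessary under the Exponential Time Hypothesis.

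A stack does not by itself make an instance hard, as the result of Wang and Zhou (2026) on tails shows. We leave open the complexity for maximum degrees six to eight, and the extension to selection bias.

---

# Supplement

## A Existing Results

We use the following facts about an essential ancestral graph $\mathcal G$.

**(E1)** Two MAGs are Markov equivalent if and only if they have the same skeleton and the same minimal collider paths (Zhao et al., 2005, Theorem 2.1).

**(E2)** Markov equivalent MAGs have the same unshielded colliders. If a path is discriminating for $Q$ in both, then $Q$ is a collider on it in both or in neither (Spirtes and Richardson, 1996). Two consequences follow.

- If $\langle U,Q,B\rangle$ is unshielded and its first edge is into $Q$ in $\mathcal G$, then its second edge has no circle at $Q$.
- If a path ending in $Q',Q,B$ is discriminating for $Q$ in $\mathcal G$, then in $\mathcal G$ either $Q$ is a collider on it or $Q\to B$. Here we use that $Q\to Q'\to B$ forces $Q\to B$ in a MAG.

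**(E3)** Let $U,A,D$ be distinct. Suppose the edge between $U$ and $A$ is into $A$ in $\mathcal G$, and the edge between $A$ and $D$ has a circle at $A$. Then $\mathcal G$ has an edge between $U$ and $D$ that is into $D$ (Zhang, 2008, Lemma A.1).

**(E4)** If $\mathcal G$ has a possibly directed path from $U$ to $V$, then no edge between $U$ and $V$ is into $U$ (Zhang, 2008, Lemma B.4).

**(E5)** Replace every $\circ\!\!\to$ edge of $\mathcal G$ by $\to$, and orient the subgraph of $\circ\!\!-\!\!\circ$ edges as a DAG without unshielded colliders. The result belongs to $[\mathcal G]$ (Zhang, 2008, Theorem 2).

## B Supplement to Section 3

**Proof of Theorem 2.** *Necessity.* Let $\mathcal M\in[\mathcal G]$. Suppose $\langle A=Q_0,\dots,Q_r=C\rangle$ links $AD$ and $CB$, and $\mathcal M$ contains neither arc. Choose such a link with $r$ least.

By (E2), each node of $\mathbf S(B,D)$ is a parent of $B$ or of $D$ in $\mathcal M$. Hence $r\ge1$, $A\to B$ and $C\to D$. Each $Q_j$ with $0<j<r$ is a parent of both, since otherwise a proper subpath would be a violated link.

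Now $Q_1\to D$, and the edge between $D$ and $A$ is into $A$. As $\mathcal M$ is ancestral, the edge between $Q_1$ and $A$ is into $A$. Likewise, the edge between $Q_{r-1}$ and $C$ is into $C$. So $\langle D,Q_0,\dots,Q_r,B\rangle$ is an inducing path in $\mathcal M$, a contradiction.

*Sufficiency.* Suppose $\mathcal M$ contains an arc of every linked pair. Let $p=\langle P_0,\dots,P_{k+1}\rangle$ be a minimal collider path of $\mathcal M$. Call a non-endpoint node *settled* if it is also a collider on $p$ in $\mathcal G$. We first show that all non-endpoint nodes are settled.

An unshielded collider on $p$ is settled, since otherwise a link with $r=0$ is violated. By Lemma 14 below, any other non-endpoint node $P_i$ is discriminated by a subpath that starts on its left or on its right. Say the subpath is $\langle P_h,\dots,P_i,P_{i+1}\rangle$, and suppose $P_{h+1},\dots,P_{i-1}$ are settled.

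Apply (E2) to $\langle P_h,\dots,P_j,P_{i+1}\rangle$ for $j=h+1,\dots,i-1$ in turn. At each step, the last edge has no circle at $P_j$ in $\mathcal G$. Since $P_j\to P_{i+1}$ is in $\mathcal M$, it is therefore in $\mathcal G$. Thus the whole subpath is discriminating in $\mathcal G$. Since $P_i\to P_{i+1}$ is not in $\mathcal M$, (E2) shows that $P_i$ is settled.

Consequently, the subpath discriminating an unsettled node has another unsettled non-endpoint node. Suppose unsettled nodes exist. The subpath for the first one must start on its right, and the subpath for the last one must start on its left. So there are unsettled nodes $P_a,P_b$, with $a<b$ and only settled nodes between them, whose subpaths start on the right and on the left respectively. Each of the two is a non-endpoint node on the subpath of the other. With $B=P_{a-1}$ and $D=P_{b+1}$, the graph $\mathcal M$ therefore has
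$$P_j\to B\quad(a<j\le b),\qquad P_j\to D\quad(a\le j<b).$$

An edge between $B$ and $D$ would be directed, by Lemma 14. It would create $P_b\to B\to D$ or $P_a\to D\to B$, contrary to ancestrality. So $B$ and $D$ are nonadjacent. The nodes $P_a,\dots,P_b$ then lie in $\mathbf S(B,D)$, and they link $P_aB$ and $P_bD$. But $\mathcal M$ contains neither arc, a contradiction.

Every minimal collider path of $\mathcal M$ is thus a collider path in $\mathcal G$, and hence in every member of $[\mathcal G]$.

Next we show that $\mathcal M$ is a MAG. Fix a topological order of its directed edges. Form $\mathcal M^*$ from $\mathcal G$ by replacing $\circ\!\!\to$ with $\to$ and directing the $\circ\!\!-\!\!\circ$ edges along this order. Suppose $U\circ\!\!-\!\!\circ V\circ\!\!-\!\!\circ W$ is in $\mathcal G$, with $U,W$ earlier than $V$. Then $\mathcal M$ contains neither $VU$ nor $VW$, so $U$ and $W$ are adjacent. By (E4), their edge is $\circ\!\!-\!\!\circ$. Hence (E5) gives $\mathcal M^*\in[\mathcal G]$.

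Every directed edge of $\mathcal M$ is in $\mathcal M^*$. An inducing path of $\mathcal M$ would have a subsequence that is both an inducing path and a minimal collider path. This subsequence would be an inducing path of $\mathcal M^*$, which is impossible. So $\mathcal M$ is a MAG.

Finally, by (E1), each minimal collider path of $\mathcal M^*$ is a collider path in $\mathcal G$, and so in $\mathcal M$. Lemma 14(3) and (E1) give $\mathcal M\in[\mathcal G]$. ∎

### B.1 Supporting Results

The first two parts below are known (compare Zhao et al., 2005, Lemma 2.1, and Venkateswaran and Perković, 2024, Lemma 4). We include a proof to make clear that maximality is not needed.

**Lemma 14.** *Let $\mathcal M$ be an ancestral mixed graph.*

1. *An edge between nonconsecutive nodes of a minimal collider path is directed out of a non-endpoint node of that path.*
2. *Each non-endpoint node of a minimal collider path is an unshielded collider on it, or is discriminated by a subpath read in one of the two directions.*
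3. *Let $\mathcal M'$ have the same skeleton as $\mathcal M$. If every minimal collider path of either graph is a collider path in the other, then they have the same minimal collider paths.*

**Proof.** (1) Otherwise the edge is into each of its ends that is a non-endpoint of the path. Using it as a shortcut gives a shorter collider path.

(2) Write the path as $\langle P_0,\dots,P_{k+1}\rangle$, and suppose $P_{i-1}$ and $P_{i+1}$ are adjacent. By (1) and symmetry, assume $P_{i-1}\to P_{i+1}$. Whenever $P_j\to P_{i+1}$ with $j<i$, part (1) gives $j\ge1$. Ancestrality excludes $P_{i+1}\to P_{j-1}$, so $P_{j-1}$ is a parent of $P_{i+1}$ or is not adjacent to it. Moving left, we must reach a nonadjacent node. It starts the required subpath.

(3) If a minimal collider path of one graph were not minimal in the other, a proper subsequence would be minimal there. That subsequence would be a collider path in the first graph, a contradiction. ∎

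## C Supplement to Section 5

**Verification of Example 1.** Consider three modifications of $\mathcal D$.

- In $\mathcal M_1$, reverse $U\to A_2$, and use $U\leftrightarrow P$, $A_1\leftrightarrow P$, $X_1\leftrightarrow P$ and $X_2\leftrightarrow Q$.
- In $\mathcal M_2$, do the same with the indices exchanged.
- In $\mathcal M_3$, use $W\leftrightarrow Q$, $X_1\leftrightarrow Q$ and $X_2\leftrightarrow Q$.

All three are ancestral and have the unshielded colliders of $\mathcal D$. Every bidirected edge meets $P$ or $Q$, and these nodes have no children. So a discriminated collider can only be $P$ or $Q$. Lemma 15 below applies, with the arrowheads of $\mathcal D$ at $X_1,X_2,P,Q$ as the fixed ones. Hence all three graphs lie in $[\mathcal G]$.

Each fixed arrowhead belongs to an unshielded collider and so appears in $\mathcal G$. The graphs $\mathcal D$ and $\mathcal M_3$ show that $W\circ\!\!\to Q$ is in $\mathcal G$. The graphs $\mathcal M_1,\mathcal M_2$ lie in $\mathbf M(\mathcal H)$.

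Sound rules can add only marks common to $\mathcal M_1$ and $\mathcal M_2$. They therefore never place an arrowhead at $W$, and never give $Q$ a parent outside $\{A_1,A_2,W\}$. Neither $A_i$ is adjacent to $W$ or reachable from it by a possibly directed path.

In the list of Venkateswaran and Perković (2024), the rules that create tails are R1, R4 and R8–R11. To orient $W\to Q$, R1 needs an arrowhead at $W$. Rules R4, R8 and R11 need a parent of $Q$ adjacent to $W$. Rule R10 needs a possibly directed path from $W$ to another parent of $Q$. Rule R9 needs a possibly directed path continuing beyond $P$, but all edges at $P$ are into $P$. So none applies. ∎

### C.1 Supporting Results

**Lemma 15.** *Consider a family of ancestral mixed graphs with one skeleton, and a set of arrowheads, called fixed, that are present in all of them. Suppose that in each graph*

1. *every unshielded collider, and every collider discriminated by a path, is formed by two fixed arrowheads, and*
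2. *every edge with two fixed arrowheads has an endpoint without children.*

*Then the graphs are Markov equivalent MAGs.*

**Proof.** By Lemma 14(2), all colliders on a minimal collider path are formed by fixed arrowheads. By Lemma 14(3), the graphs have the same minimal collider paths.

If one graph had an inducing path, it would have one that is a minimal collider path. By ancestrality, this path has at least two non-endpoint nodes. Two consecutive ones both have children and are joined by an edge with two fixed arrowheads, contrary to (2). So the graphs are MAGs, and (E1) applies. ∎

## D Supplement to Section 6

### D.1 Theorem 9

Take a satisfying assignment of $\Phi(\mathcal H)$. Make true variables false, one at a time, for as long as the formula stays satisfied. Let $\mathbf R$ be the final set of true arcs, and let $\mathbf T=\mathbf R\setminus\mathbf D$. This takes polynomial time, and the following hold.

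- **(P1)** $\mathbf R$ includes $\mathbf D$ and meets every linked pair.
- **(P2)** No two arcs of $\mathbf R$, equal or not, are incompatible. In particular, if $UV\in\mathbf R$, then $VU\notin\mathbf R$ and the edge is not into $U$ in $\mathcal H$ or $\mathcal G$. Paths along $\mathbf R$ are thus possibly directed in $\mathcal G$.
- **(P3)** If $AD\in\mathbf T$, then its edge has a circle at $A$ in $\mathcal H$ and $\mathcal G$, and $AD$ is linked to an arc outside $\mathbf R$. Otherwise $x_{AD}$ could have been made false.

**Proof of Theorem 9.** Suppose first that $\mathbf R$ has no conflict. For adjacent nodes, put $U\to V$ in $\mathcal M$ if a path along $\mathbf R$ leads from $U$ to $V$. Make all other edges bidirected. Since $\mathbf R$ has no cycle, $\mathcal M$ is well defined.

Ancestry in $\mathcal M$ is reachability along $\mathbf R$, so $\mathcal M$ is ancestral and respects all forbidden pairs. It contains every arc of $\mathbf R$. By (P1) and Theorem 2, $\mathcal M\in\mathbf M(\mathcal H)$.

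It remains to show that a conflict contradicts each of the two hypotheses. Let $\langle V_0,\dots,V_k\rangle$ be a shortest conflict in $\mathbf R$. Since it cannot be shortened, we have:

- **(a)** $V_aV_b\notin\mathbf R$ whenever $b\ge a+2$.
- **(b)** If $a<b$ and $(a,b)\ne(0,k)$, then $(V_a,V_b)$ is not forbidden and $V_bV_a\notin\mathbf R$.

Together with (E4), these give:

- **(c)** An edge between $V_a$ and $V_b$, with $b\ge a+2$, has a circle at $V_a$ in $\mathcal G$. It also has one in $\mathcal H$ unless $(a,b)=(0,k)$.

*Step 1: there are two turns.* Call $i\in\{1,\dots,k-1\}$ a *turn* if $V_iV_{i+1}\in\mathbf T$ and $V_{i-1}$ is adjacent to $V_{i+1}$. By (a), Lemma 16 below applies at a turn. It shows that $V_i\circ\!\!\to V_{i+1}$ is open.

If $i\in\{1,\dots,k-1\}$ is not a turn, then $V_iV_{i+1}$ lies in $\mathbf D$ or follows from $V_{i-1}V_i$ by the closure step. Thus the whole path lies in the closure of $\mathbf D$, the first arc, and the arcs at turns.

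Suppose $V_kV_0\in\mathbf R$. At a turn $i$, the rest of the cycle would be a possibly directed path from $V_{i+1}$ to $V_i$, contrary to (E4). So there is no turn. Then $V_0V_1$ and $V_kV_0$ are incompatible, contrary to (P2).

Hence $(V_0,V_k)$ is forbidden. With no turn, $V_0V_1$ would be incompatible with itself. With a single turn $i$, it would be incompatible with $V_iV_{i+1}$. So there are turns $i<j$.

*Step 2: the second hypothesis fails.* If $\mathcal N=\emptyset$, then $\mathcal H$ has an edge between $V_0$ and $V_k$ that is into $V_0$. By (c), it has a circle at $V_0$ in $\mathcal G$. It is into $V_k$ in $\mathcal G$, since otherwise $\langle V_{i+1},\dots,V_k,V_0,\dots,V_i\rangle$ would contradict (E4). So $V_0\circ\!\!\to V_k$ is in $\mathcal G$ and is bidirected in $\mathcal H$.

*Step 3: the edges of a stack.* Put
$$W=V_{i-1},\qquad X=V_i,\qquad Y=V_{i+1},\qquad Z=V_{j+1}.$$
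We claim that $Z$ is adjacent to all of $V_0,\dots,V_j$. It is adjacent to $V_j$ and $V_{j-1}$, because $j$ is a turn. Suppose it is adjacent to $V_a$ but not to $V_{a-1}$, where $1\le a\le j-1$. By (c), $V_a\in\mathbf S(V_{a-1},Z)$, so $V_aV_{a-1}$ and $V_aZ$ are linked. Neither is in $\mathbf R$, by (P2) and (a). This contradicts (P1) and proves the claim. As $i$ is a turn, $W,X,Y,Z$ are pairwise adjacent.

For $a<j$, the edge between $V_a$ and $Z$ is into $Z$ in $\mathcal G$. Otherwise $\langle Z,V_a,\dots,V_j\rangle$ and $V_j\circ\!\!\to Z$ would contradict (E4). In the same way, the edge between $W$ and $Y$ is into $Y$. With (c) and the open edges at the two turns, this gives conditions 1 and 2 of Definition 7.

*Step 4: the degree condition.* Lemma 16(1) at turn $i$ gives a node $Q\ne W$, not adjacent to $W$, with $QY\in\mathbf R$. Neither $YW$ nor $YQ$ is in $\mathbf R$, by (b) and (P2). By (P1), $\langle W,Y,Q\rangle$ is therefore a collider in $\mathcal G$.

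The node $Q$ is not among $V_{i-1},\dots,V_{j+1}$, by its nonadjacency to $W$ and by (b). By (E3), it is adjacent to $Z$. There are three cases.

- If $j\ge i+3$, then $V_{i-1},\dots,V_j,Q$ are at least six neighbors of $Z$.
- If $j=i+2$, then $W,X,Y,V_j,Q$ are five neighbors of $Z$, each equal or adjacent to $Y$. Lemma 16(1) at turn $j$ gives a sixth, which is neither equal nor adjacent to $V_{j-1}=Y$.
- If $j=i+1$, apply Lemma 16 to $(U,A,D)=(X,Y,Z)$, with linking path $\langle Y,Q_1,\dots,Q_r\rangle$ and arc $Q_rB$. The node $Y$ is adjacent to $W,X,Q,Z,Q_1,B$. We check that these are distinct. Unlike the other five, $B$ is neither equal nor adjacent to $Z$. Since $Q_1Z\in\mathbf R$, (a) gives $Q_1\notin\{W,X,Z\}$. Finally, suppose $Q_1=Q$. If $r\ge2$, the edge between $Y$ and $Q$ is into $Q$ in $\mathcal G$, contrary to $QY\in\mathbf R$. If $r=1$, the collider $\langle X,Y,Q\rangle$ contradicts Lemma 16(2).

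So $(W,X,Y,Z)$ is a stack, and the first hypothesis fails as well. ∎

#### D.1.1 Supporting Results for Theorem 9

**Lemma 16.** *Suppose that $UA\in\mathbf R$, $AD\in\mathbf T$, $U$ is adjacent to $D$, and $UD\notin\mathbf R$. Using (P3), let $\langle A=Q_0,\dots,Q_r=C\rangle$ link $AD$ to an arc $CB\notin\mathbf R$. Then $Q_lD\in\mathbf R$ and $Q_l\ne U$ for all $l$. Moreover:*

1. *Some $Q_l$ is not adjacent to $U$. In particular, $r\ge1$.*
2. *If $r=1$, then $\langle U,A,C\rangle$ is not a collider in $\mathcal G$.*
3. *$A\circ\!\!\to D$ is open in $\mathcal H$.*

**Proof.** The subpath from $Q_l$ to $C$ links $Q_lD$ to $CB$. Hence $Q_lD\in\mathbf R$, and so $Q_l\ne U$. Also $U\ne B$, since $U$ is adjacent to $D$.

By (P3), some MAG in $[\mathcal G]$ does not contain $AD$. The subpath from $A$ to $Q_l$ links $AD$ to $Q_lB$, so by Theorem 2 this MAG contains every $Q_lB$. Hence no edge between $Q_l$ and $B$ is into $Q_l$ in $\mathcal G$. As $CB\notin\mathbf D$, the edge between $C$ and $B$ has a circle at $C$ in $\mathcal G$.

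By (E4), the edge between $U$ and $D$ is not into $U$ in $\mathcal G$. So $U\in\mathbf S(B,D)$ whenever $U$ is adjacent to $B$.

(1) Suppose $U$ is adjacent to every $Q_l$. If $U$ is adjacent to $B$, then $\langle U,C\rangle$ links $UD$ and $CB$. If not, all $Q_l$ lie in $\mathbf S(B,U)$, and the given path links $AU$ and $CB$. In both cases neither linked arc is in $\mathbf R$, contrary to (P1).

(2) Suppose the triple is a collider. If $U$ is adjacent to $B$, then $\langle U,A,C\rangle$ links $UD$ and $CB$, again contrary to (P1). If not, (E2) applied to $\langle U,A,B\rangle$ gives $A\to B$ in $\mathcal G$. Then $\langle U,A,C,B\rangle$ is discriminating for $C$ in $\mathcal G$, and the circle at $C$ contradicts (E2).

(3) By (P3), it suffices to exclude $A\circ\!\!-\!\!\circ D$ in $\mathcal G$. Suppose this edge is present. If $r\ge2$, the edge between $A$ and $Q_1$ is into $Q_1$, while $\langle Q_1,D,A\rangle$ is possibly directed. This contradicts (E4).

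If $r=1$, then $U$ and $C$ are nonadjacent by (1). Were $\langle U,D,C\rangle$ a collider in $\mathcal G$, (E3) would make $\langle U,A,C\rangle$ one too, contrary to (2). So $A,D\in\mathbf S(U,C)$, and $\langle A,D\rangle$ links $AU$ and $DC$. Since $UA$ and $CD$ are in $\mathbf R$, neither linked arc is. This contradicts (P1). ∎

### D.2 Theorem 13

**Proof of Theorem 13.** Consistency is in NP by Theorem 2. For hardness, take a formula $\varphi$ in conjunctive normal form with three literals per clause. We build a partial mixed graph $\mathcal F$ from pieces joined by wires.

*Readers.* Given nodes $S,B$ and a set of nodes $\mathbf O$, a *reader* on $(S,B,\mathbf O)$ has three new nodes $A,U,E$ and the edges
$$E\circ\!\!-\!\!\circ U\circ\!\!-\!\!\circ A,\quad A\to S,\quad A\to O\ \ (O\in\mathbf O),\quad A\circ\!\!\to B,\quad E\circ\!\!\to B,\quad U\leftrightarrow B.$$
The node $E$ is its *port*.

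*Variable pieces.* A variable $x$ has nodes $S_x,B_x,B_{\neg x}$, with $S_x\circ\!\!\to B_x$ and $S_x\circ\!\!\to B_{\neg x}$. For each occurrence of a literal $\ell\in\{x,\neg x\}$, add a reader on $(S_x,B_\ell,\{B_{\neg\ell}\})$.

*Clause pieces.* A clause has nodes $C,W,X,Y,Z,S_1,B_1,S_2,B_2$ and the following edges:

- $C\circ\!\!-\!\!\circ W\circ\!\!-\!\!\circ X$;
- $V\circ\!\!\to Y$ for $V\in\{C,W,X,S_1\}$;
- $V\circ\!\!\to Z$ for $V\in\{C,W,X,S_1,Y,S_2\}$;
- $X\to S_1$, $X\to B_1$, $S_1\circ\!\!\to B_1$ and $B_1\leftrightarrow Z$;
- $Y\to S_2$, $Y\to B_2$ and $S_2\circ\!\!\to B_2$.

Add readers on $(S_1,B_1,\{Y,Z\})$ and $(S_2,B_2,\{Z\})$. Their ports are the first and second ports of the clause, and $C$ is the third.

*Wires.* Join the $s$th port of each clause to the port of the reader for its $s$th literal by a $\circ\!\!-\!\!\circ$ edge, called a *wire*.

*Step 1: standard graphs.* Choose a truth assignment, and a state $s\in\{0,1,2,3\}$ for each clause, such that the $s$th literal is true whenever $s\ge1$. These choices define a mixed graph refining $\mathcal F$, which we call *standard*.

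Direct the $s$th wire of a clause away from the clause, and all its other wires towards it. Use $S_x\leftrightarrow B_\ell$ if $\ell$ is true, and $S_x\to B_\ell$ otherwise. If the wire enters a reader, use $E\to U\to A$, $E\to B$ and $A\leftrightarrow B$. If it leaves, use $A\to U\to E$, $A\to B$ and $E\leftrightarrow B$. Orient the rest of a clause piece by the table, directing every $\circ\!\!\to$ edge that is not listed.

| State | Path | $\circ\!\!\to$ edges made bidirected |
|---|---|---|
| 0 | $C\to W\to X$ | $S_1B_1$, $S_2B_2$ |
| 1 | $C\to W\to X$ | $S_2B_2$, and $VY$, $VZ$ for $V\in\{W,X,S_1\}$ |
| 2 | $C\to W\to X$ | $S_1B_1$, and $VZ$ for $V\in\{W,X,S_1,Y,S_2\}$ |
| 3 | $X\to W\to C$ | $S_1B_1$, $S_2B_2$, and $VY$, $VZ$ for $V\in\{C,W\}$ |

Whenever a wire enters a reader on $(S,B,\mathbf O)$, we have $S\leftrightarrow B$. The nodes $Z,B_1,B_2,B_\ell$ never have children. We call these nodes *sinks*.

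*Step 2: standard graphs are ancestral.* Within a piece, directed edges follow this order: the nodes of each reader along their path, then $C,W,X$ along their path, then $S_1,Y,S_2$ or $S_x$, and then the sinks. A directed path that enters a piece through a wire cannot reach another port, so it never leaves. Hence there is no directed cycle, and bidirected edges can be checked within their own piece.

Consider a reader on $(S,B,\mathbf O)$ with $S\leftrightarrow B$. The parents of $B$ are reader nodes, together with $X$ for $B_1$ or $Y$ for $B_2$. None is a descendant of $S$ or of a node in $\mathbf O$. This handles $S\leftrightarrow B$, and also $A\leftrightarrow B$ and $U\leftrightarrow B$ when the wire enters. A node $B_\ell$ with no reader of its own is handled in the same way. When the wire leaves, the descendants of $U$ in the piece are only $U$ and $E$.

In a clause piece, the descendants of $W$ are $W,X,S_1,B_1$ in state 1. In state 2 they are these nodes and $Y,S_2,B_2$. In state 3 they are $W,C$. Also, $Y$ is never an ancestor of $C,W,X$ or $S_1$. This handles the remaining edges in the table. Finally, $B_1\leftrightarrow Z$ joins two sinks.

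*Step 3: standard graphs are equivalent MAGs.* We apply Lemma 15, taking the arrowheads of $\mathcal F$ as fixed and calling the others *new*. Its second condition holds because every bidirected edge of $\mathcal F$ meets a sink.

To check unshielded colliders, we list the parents and spouses of each node that can have a new arrowhead.

- At $A$, they form a subset of $\{U,B\}$. At $U$, they are $\{E,B\}$ or $\{A,B\}$. At $E$, they are $\{U,B\}$ or just the other end of the wire. All these sets are cliques.
- At $C$, they are $\{W,Y,Z\}$ or just the other end of the wire. At $W$, they lie in $\{C,Y,Z\}$ or in $\{X,Y,Z\}$. At $X$, they lie in $\{W,Y,Z\}$. These sets are also cliques.
- At $S_1$, the new arrowheads come from within one of the cliques $\{B_1,Z\}$ and $\{Y,Z\}$. Each of $B_1,Y,Z$ is adjacent to both fixed parents of $S_1$.
- At $S_2$, the single new arrowhead comes from $B_2$ or $Z$. At $S_x$, it comes from one $B_\ell$. In each case, that node is adjacent to all the fixed parents.
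- At $Y$, a new arrowhead can come only from $Z$, which is adjacent to every other node with an edge into $Y$.

So no unshielded collider uses a new arrowhead.

Now suppose a discriminating path ends in $P'',P',P,D$, and $P$ is a collider on it with a new arrowhead. Then $P'\leftrightarrow P$ and $P'\to D$, and neither $P$ nor $P'$ is a sink. The only bidirected edges avoiding the sinks meet $Y$, in states 1 and 3. In these states $Y$ has no new arrowhead. Hence $P'=Y$ and $P\in\{C,W,X,S_1\}$.

The only child of $Y$ adjacent to such a $P$ is $Z$, so $D=Z$. The node $P''$ has an edge into $Y$ and is therefore adjacent to $Z$. It is then not the first node of the path, so $P''\leftrightarrow Y$ and $P''\to Z$. But in these states every spouse of $Y$ is a spouse of $Z$. This contradiction verifies the first condition of Lemma 15.

*Step 4: the instance.* Let $\mathcal G$ be the essential ancestral graph of a standard graph with all clauses in state 0. It can be computed in polynomial time by the rules of Zhang (2008). By Step 3, all standard graphs lie in $[\mathcal G]$.

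Each circle of $\mathcal F$ is a tail in one standard graph and an arrowhead in another. To see this, vary the truth assignment and the state of one clause, leaving the others in state 0. Hence $\mathcal F$ is a consistent refinement of $\mathcal G$. Obtain $\mathcal H$ from $\mathcal F$ by orienting $W\leftrightarrow Z$ in every clause piece.

If $\varphi$ is satisfiable, some standard graph has no clause in state 0. This graph belongs to $\mathbf M(\mathcal H)$.

Conversely, let $\mathcal M\in\mathbf M(\mathcal H)$. By (E2), it has the unshielded colliders of the standard graphs. Say that a port *receives* if its wire is into it. If the port of a reader receives, then avoiding new unshielded colliders forces $E\to U\to A\to S$. Since $U\leftrightarrow B$, ancestrality gives $S\leftrightarrow B$.

The triple $\langle B_x,S_x,B_{\neg x}\rangle$ is unshielded and not a collider. We can therefore choose an assignment that makes $\ell$ true whenever $S_x\leftrightarrow B_\ell$ is in $\mathcal M$.

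Suppose all three ports of a clause receive. Then $S_1\leftrightarrow B_1$, $S_2\leftrightarrow B_2$ and $C\to W\to X$. The unshielded triples $\langle B_1,S_1,Y\rangle$ and $\langle B_2,S_2,Z\rangle$ force $S_1\to Y$ and $S_2\to Z$. This gives
$$W\to X\to S_1\to Y\to S_2\to Z,$$
contrary to $W\leftrightarrow Z$. So some wire of each clause is into its variable piece, and the corresponding literal is true. Thus $\mathcal H$ is consistent if and only if $\varphi$ is satisfiable.

*Step 5: the three claims.* No wire lies in a triangle. Each piece is properly colored by the four classes of node types
$$\{Z,B_2\},\qquad\{Y,B_1,B_\ell\},\qquad\{W,S_1,S_2,S_x,U\},\qquad\{C,X,A,E\}.$$
So there is no clique of five nodes.

Satisfiability remains NP-complete when each clause has three literals and each literal occurs exactly twice (Berman et al., 2003). For such formulas, $Z$ and $B_\ell$ have nine neighbors, $Y$ has eight, and all other nodes have fewer. This proves (1).

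For (2), start from the consistent graph $\mathcal F$ and add the edges $W\leftrightarrow Z$ one at a time. Before each addition, the current restricted essential ancestral graph shows whether consistency will be preserved. Computing these graphs would therefore decide $\varphi$.

For (3), apply the construction to an arbitrary formula with $m$ clauses of three literals. The graph has $O(m)$ nodes. The nodes $Y$ are the only ones at which one $\circ\!\!\to$ edge of $\mathcal H$ ends and another begins. So the $m$ edges $Y\circ\!\!\to Z$ meet all stacks, and $\tau\le m$. An algorithm running in time $2^{o(\tau)}n^{O(1)}$ would solve 3-SAT in time $2^{o(m)}$. This contradicts the Exponential Time Hypothesis (Impagliazzo et al., 2001). ∎
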